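# A Short Proof of Exact Alignment and Consistency for Generalized Gaussian Mixture Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When many outputs are observed at each input, a conditional density can be estimated locally and then carried to new inputs. The Generalized Gaussian Mixture Process (GGMP) does this by matching local mixture components along a spanning tree, smoothing their means, and fitting shared weights. Its main guarantee is uniform consistency in total variation, which rests on exact recovery of the component labels. We give a short, self-contained proof of both statements under their original hypotheses. One Kullback–Leibler bound between mixtures with the same weights controls both the weight optimization and the prediction error. It replaces two separate perturbation analyses in the original proof, and it improves the dependence on the local fitting error from square-root to linear.

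## 1 Introduction

Replicated experiments supply a sample from the output distribution at every design point. The GGMP (Tekriwal et al., 2026) summarizes each sample by a Gaussian mixture, labels the components consistently across inputs, and regresses each component mean with a Gaussian process (GP). A final likelihood maximization chooses the mixture weights.

Anonymous (2026), called *the source* below, proves that the labeling is exact when the components are sufficiently separated (its Theorem 3.3). From this it derives uniform consistency of the predictive density (its Theorem 3.5). The main difficulty is that the weights are optimized against estimated components. The source handles this by showing that the likelihood is close to an oracle likelihood, uniformly over the weight simplex. It then develops separate total variation bounds for the prediction.

Both analyses can be avoided. The true weights already give a small Kullback–Leibler (KL) loss at every input, so the optimized weights give a small loss at *some* input. Because the weights are shared, that one input determines them. This note contributes the following.

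- A proof of the consistency theorem in which one Gaussian calculation (Proposition 3.1) supplies every perturbation estimate.
- A proof of the alignment theorem in which uniqueness and recovery follow from a single equivalence.
- A deterministic bound on the predictive error, including the weight error, that is linear in the component error (Proposition 3.4).

Assumption 3.2 and Theorems 3.3 and 3.5 keep their numbers from the source. The proofs use no result of the source.

## 2 Related Work

Tekriwal et al. (2026) describe the GGMP, write its objective as a sum of KL divergences, and prove universality of its predictive family. Its matching stage is a relabeling procedure (Stephens, 2000) based on linear assignment (Kuhn, 1955). The only earlier proofs of the recovery and consistency theorems that we know are those of Anonymous (2026). We retain three of their ideas: the triangle inequality for alignment, the bounds on fitted means and scales, and the use of Pinsker's inequality with compactness to identify the weights.

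Another line of work studies maximum likelihood weights for given components. Dalalyan & Sebbar (2017) pass from KL oracle inequalities to weight bounds, mainly for components bounded above and away from zero. In label shift estimation, Garg et al. (2020) and Lecestre (2025) bound the weight error under linear independence. These results concern a single mixture rather than a family indexed by inputs. Comparing an optimizer's loss with that of a reference point is standard in this literature, and bounding the divergence between mixtures componentwise is also well known (Do, 2003).

In mixed regression, Aragam & Yang (2021) recover shared weights from one input at which the components are separated. They build their estimator around that input, whereas here the input appears only in the proof. Linear independence of Gaussian densities, and the dominant-term argument for it, go back to Teicher (1963); see also Yakowitz & Spragins (1968). The link between the longest edge of a minimum spanning tree (MST) and the connectivity of a union of balls is classical (Penrose, 1999).

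## 3 Approach

### 3.1 A motivating inequality

We identify distributions with their densities and write $\|\cdot\|_1$ for both the $L^1$ and $\ell^1$ norms, so that $D_{\rm TV}(f,g)=\frac12\|f-g\|_1$. Let $\mathcal W_2$ be the Wasserstein-2 distance and $\mathcal S$ the probability simplex in $\mathbb R^K$.

**Proposition 3.1** (Mixtures with the same weights). *Let $f_1,\dots,f_K$ and $g_1,\dots,g_K$ be univariate Gaussians. Suppose that each $f_k$ has standard deviation at least $\sigma_{\min}>0$ and that $\mathcal W_2(f_k,g_k)\le\eta\le\sigma_{\min}/2$. Put $\delta=3\eta/\sigma_{\min}$. Then for every $v\in\mathcal S$,*

$$
D_{\rm KL}\Big(\sum_k v_kf_k\,\Big\|\,\sum_k v_kg_k\Big)\le\frac{\delta^2}{2},
\qquad
\Big\|\sum_k v_kf_k-\sum_k v_kg_k\Big\|_1\le\delta. \tag{1}
$$

The proof is in Appendix B.1. We will apply the first bound at the true weights and the second at the optimized weights.

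### 3.2 The estimator and its objective

**Local fitting and alignment.** At each input $x_1,\dots,x_N\in\mathcal X\subset\mathbb R^d$, a local fit returns Gaussians $\hat\theta_{n1},\dots,\hat\theta_{nK}$ in arbitrary order. The estimator roots a Euclidean MST of the inputs and gives the root the identity permutation. Once a parent $i$ has its permutation $\pi_i$, each child $n$ receives

$$
\pi_n\in\arg\min_{\pi}\sum_k\psi\Big(\mathcal W_2\big(\hat\theta_{i,\pi_i(k)},\hat\theta_{n,\pi(k)}\big)\Big), \tag{2}
$$

where $\psi$ is any strictly increasing function. We write $\rho$ for the length of the longest tree edge. For scalar outputs, the aligned components are written $\hat\theta_{n,\pi_n(k)}=\mathcal N(\hat m_{nk},s_{nk}^2)$.

**Component GPs and weight optimization.** After training, the $k$-th GP has posterior variance $\nu_k(x)\ge0$ and posterior mean

$$
\hat\mu_k(x)=b_k+\sum_n\lambda_{kn}(x)(\hat m_{nk}-b_k).
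$$

The quantities $b_k$, $\lambda_{kn}$ and $\nu_k$ may depend on the data in any way. The fitted component at a training input is $q_{nk}=\mathcal N\big(\hat\mu_k(x_n),\nu_k(x_n)+s_{nk}^2\big)$. As in the source's theorem, the weights maximize the population objective under the true conditional density $p^*$:

$$
\hat w\in\arg\max_{v\in\mathcal S}\ \sum_n\int p^*(y\mid x_n)\log\Big(\sum_kv_kq_{nk}(y)\Big)dy. \tag{3}
$$

**Prediction at new inputs.** With $\bar s_k^2=N^{-1}\sum_ns_{nk}^2$, the predictive density is

$$
\hat q(\cdot\mid x)=\sum_k\hat w_k\,\hat q_k(x),\qquad \hat q_k(x)=\mathcal N\big(\hat\mu_k(x),\nu_k(x)+\bar s_k^2\big).
$$

### 3.3 Estimation guarantees

**Assumption 3.2.**

- (A1) *Model.* The truth is a Gaussian mixture $p^*(\cdot\mid x)=\sum_{k=1}^Kw_k(x)\theta_k(x)$. For scalar outputs, $\theta_k(x)=\mathcal N(\mu_k(x),\sigma_k^2(x))$ with $0<\sigma_{\min}\le\sigma_k(x)\le\sigma_{\max}$.
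- (A2) *Separation.* $\mathcal W_2(\theta_j(x),\theta_k(x))\ge\Delta>0$ for all $x$ and all $j\ne k$.
- (A3) *Smoothness.* Each map $x\mapsto\theta_k(x)$ is $L$-Lipschitz in $\mathcal W_2$.
- (A4) *Local accuracy.* Each input admits a permutation $\tau_n$ such that $\max_k\mathcal W_2(\hat\theta_{n,\tau_n(k)},\theta_k(x_n))\le\epsilon$.

**Theorem 3.3** (Exact alignment). *Suppose that Assumption 3.2 holds and that $2L\rho+4\epsilon<\Delta$. The outputs may have any dimension, and (2) may be run on any spanning tree. Then:*

1. *each $\tau_n$ is unique;*
2. *there is one permutation $\pi_0$ such that $\pi_n=\tau_n\circ\pi_0$ for all $n$;*
3. *$|\hat m_{nk}-\mu_{\pi_0(k)}(x_n)|\le\epsilon$ and $|s_{nk}-\sigma_{\pi_0(k)}(x_n)|\le\epsilon$ for all $n,k$.*

*For vector outputs, part 3 uses the Euclidean distance between means and the Bures distance between covariances.*

The proof (Appendix B.2) shows that two neighboring fitted components estimate the same true component exactly when their distance is below $\Delta/2$.

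From now on the outputs are scalar. We index the true components so that $\tau_n$ is the identity at the root. This gives $\pi_0=\mathrm{id}$, the relabeling also used in the source. Define

$$
\begin{gathered}
E=\max_k\sup_x\Big|b_k+\sum_n\lambda_{kn}(x)\big(\mu_k(x_n)-b_k\big)-\mu_k(x)\Big|,\\
\Lambda=\max_k\sup_x\sum_n|\lambda_{kn}(x)|,\qquad V=\max_k\sup_x\nu_k(x),\qquad
\eta=E+\Lambda\epsilon+\sqrt V+\epsilon .
\end{gathered}
$$

**Proposition 3.4** (Linear error bound). *Let $\mathcal X$ be compact, and let Assumption 3.2 hold with $w_k$ and $\sigma_k$ independent of $x$. There is a constant $c>0$, determined by the true components alone, such that whenever $2L\rho+4\epsilon<\Delta$ and $\eta\le\sigma_{\min}/2$,*

$$
\|\hat w-w\|_1\le\frac{6\eta}{c\,\sigma_{\min}},
\qquad
\sup_xD_{\rm TV}\big(\hat q(\cdot\mid x),p^*(\cdot\mid x)\big)\le\Big(\frac12+\frac1c\Big)\frac{3\eta}{\sigma_{\min}}. \tag{4}
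$$

The proof is in Appendix B.3. Consistency follows by taking limits (Appendix B.4).

**Theorem 3.5** (Consistency). *For scalar outputs, assume the following as $N\to\infty$.*

- *(C1) $\mathcal X$ is compact and path-connected, and $h_N:=\sup_x\min_n\|x-x_n\|\to0$.*
- *(C2) (A1)–(A3) hold, and the weights $w_k>0$ and scales $\sigma_k$ do not depend on $x$.*
- *(C3) As the local sample size grows with $N$, the least admissible $\epsilon$ in (A4), denoted $\epsilon_N$, tends to zero in probability.*
- *(C4) $E$, $V$ and $\Lambda\epsilon_N$ tend to zero in probability.*

*Then*

$$
\sup_{x\in\mathcal X}D_{\rm TV}\big(\hat q(\cdot\mid x),p^*(\cdot\mid x)\big)\xrightarrow{\ \mathbb P\ }0 .
$$

The source states (C4) separately for each component, which is equivalent because $K$ is fixed.

## 4 Comparison with the original proof

The source replaces the fitted components by the true ones *inside the log-likelihood*. This must be done at an unknown weight vector, so it needs a bound that is uniform over the simplex. We first use optimality and pass to $L^1$, and only then replace the components. The replacement is then a triangle inequality, and its cost is the distance between two mixtures with the same weights. Table 1 lists what this removes.

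*Table 1: Ingredients of the two proofs. References in the middle column are to the source.*

| Task | Original proof | This proof |
|---|---|---|
| Control the prediction | Total variation bounds for changes of mean and scale, the latter by differentiating in $\sigma$ and integrating (eqs. 15–18) | Proposition 3.1 |
| Control the objective | An oracle objective, a pointwise log-density envelope, moment bounds, and a uniform perturbation bound (Lemma B.2, Step 1) | Proposition 3.1 again |
| Use optimality | A quadratic margin for the oracle objective and a three-term comparison (Lemma B.2, Steps 2–3) | One input and a triangle inequality |
| Identify the weights | Compactness and cited linear independence | The same, with independence proved |
| Recover the labels | Separate arguments for uniqueness, correct pairs, incorrect pairs and total cost (Appendix B.2) | One equivalence, (5) |
| Show $\rho\le2h_N$ | Bottleneck optimality, discretized paths and a limit (Appendix B.2) | One cut of the tree |

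The first three rows are the substantive simplification. The original alignment proof was already elementary, and ours condenses it.

## 5 Discussion and conclusion

Given exact alignment, consistency of the GGMP follows from convexity of the KL divergence, Pinsker's inequality, and linear independence of Gaussian densities. The shorter argument also proves slightly more. It allows zero weights and needs only that $\mathcal X$ be connected. Its weight bound is linear in $E+\Lambda\epsilon+\epsilon$, where Lemma B.2 of the source gives the square root of this quantity.

As in the source, the constant $c$ comes from compactness and is not explicit, and (C3) and (C4) are hypotheses on the local fits and smoothers. We have not revisited the source's supplementary results on sampled objectives, input-dependent weights and variances, or Matérn kernels. Neither theorem depends on those extensions.

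## AI use statement

This note, including its proofs, was written by an AI system. It has not been checked by a human referee or a proof assistant.

## Reproducibility statement

Section 3 lists every hypothesis, Appendix A states the standard facts used, and Appendix B contains the complete proofs. No computation is involved.

## A Distances and divergences: background

**(F1)** $\mathcal W_2$ is a metric. Between Gaussians it satisfies $\mathcal W_2^2=\|\mu-\mu'\|^2+d_{\rm B}^2(\Sigma,\Sigma')$, where $d_{\rm B}$ is the Bures distance. In one dimension, $d_{\rm B}=|\sigma-\sigma'|$ (Givens & Shortt, 1984).

**(F2)** For densities $f_k,g_k$ and $v\in\mathcal S$,

$$
D_{\rm KL}\Big(\sum_kv_kf_k\,\Big\|\,\sum_kv_kg_k\Big)\le\sum_kv_kD_{\rm KL}(f_k\|g_k).
$$

This is the log-sum inequality (Cover & Thomas, 2006, Theorem 2.7.1), integrated over $y$.

**(F3)** For densities $f,g$, Pinsker's inequality states that $\|f-g\|_1^2\le2D_{\rm KL}(f\|g)$ (Tsybakov, 2009, Lemma 2.5).

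## B Proofs

### B.1 Proof of Proposition 3.1

Write $f_k=\mathcal N(\mu,\sigma^2)$ and $g_k=\mathcal N(m,s^2)$. By (F1), $s\ge\sigma-\eta\ge\sigma_{\min}/2$. Using $\log t\le t-1$ and then $\frac s\sigma-\frac\sigma s=(s-\sigma)\big(\frac1\sigma+\frac1s\big)$, we obtain

$$
\begin{aligned}
2D_{\rm KL}(f_k\|g_k)&=\log\frac{s^2}{\sigma^2}+\frac{\sigma^2}{s^2}-1+\frac{(\mu-m)^2}{s^2}\\
&\le\Big(\frac s\sigma-\frac\sigma s\Big)^2+\frac{(\mu-m)^2}{s^2}
\le\Big(\frac1\sigma+\frac1s\Big)^2\mathcal W_2^2(f_k,g_k)\le\delta^2 .
\end{aligned}
$$

Now (F2) gives the first bound in (1), and (F3) gives the second. ∎

### B.2 Alignment recovery: proof of Theorem 3.3

Let $i$ and $n$ be equal or adjacent in the tree. Let $\tau$ and $\tau'$ be any permutations satisfying (A4) at $x_i$ and $x_n$, respectively. Then $\hat\theta_{i,\tau(j)}$ is within $\epsilon+L\rho$ of $\theta_j(x_n)$, and $\hat\theta_{n,\tau'(k)}$ is within $\epsilon$ of $\theta_k(x_n)$. So the distance between these two fits differs from $\mathcal W_2(\theta_j(x_n),\theta_k(x_n))$ by at most $L\rho+2\epsilon<\Delta/2$. The latter distance is $0$ if $j=k$ and at least $\Delta$ otherwise. Hence

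$$
\mathcal W_2\big(\hat\theta_{i,\tau(j)},\hat\theta_{n,\tau'(k)}\big)<\Delta/2\quad\Longleftrightarrow\quad j=k. \tag{5}
$$

For $i=n$, (5) shows that $\tau(j)=\tau'(k)$ forces $j=k$, which is part 1.

On an edge, (5) shows that the correct partner uniquely minimizes each summand of (2). Thus $\pi_i=\tau_i\circ\pi_0$ implies $\pi_n=\tau_n\circ\pi_0$. Starting from the root with $\pi_0=\tau_{\rm root}^{-1}$ gives part 2. Part 3 then follows from (A4) and (F1). ∎

### B.3 The linear error bound: proof of Proposition 3.4

Put $\delta=3\eta/\sigma_{\min}$. For $a\in\mathbb R^K$, write

$$
P_x(a)=\sum_ka_k\theta_k(x),\qquad Q_n(a)=\sum_ka_kq_{nk},
$$

so that $p^*(\cdot\mid x)=P_x(w)$.

*Step 1 (the components are accurate).* By part 3 of Theorem 3.3 and the affine form of $\hat\mu_k$, we have $|\hat\mu_k(x)-\mu_k(x)|\le E+\Lambda\epsilon$. Each $s_{nk}$ is within $\epsilon$ of $\sigma_k$. So is $\bar s_k$, which lies between $\min_ns_{nk}$ and $\max_ns_{nk}$. Adding $\nu_k(x)$ to a variance moves the standard deviation by at most $\sqrt V$. By (F1), for all $n$, $k$ and $x$,

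$$
\mathcal W_2\big(\theta_k(x_n),q_{nk}\big)\le\eta,\qquad \mathcal W_2\big(\theta_k(x),\hat q_k(x)\big)\le\eta .
$$

Therefore (1) applies both to the training components and to the predictive components.

*Step 2 (the optimized weights fit at one input).* The logarithm of a finite Gaussian mixture density is $O(1+y^2)$, so all the entropies and cross-entropies involved are finite. Maximizing (3) is therefore the same as minimizing $\sum_nD_{\rm KL}(P_{x_n}(w)\|Q_n(v))$. By optimality and (1),

$$
\sum_nD_{\rm KL}\big(P_{x_n}(w)\,\|\,Q_n(\hat w)\big)\le\sum_nD_{\rm KL}\big(P_{x_n}(w)\,\|\,Q_n(w)\big)\le\frac{N\delta^2}{2}.
$$

Choose an $n$ whose term on the left is at most $\delta^2/2$. Applying (F3) to that term, and (1) with $v=\hat w$, gives

$$
\|P_{x_n}(w-\hat w)\|_1\le\|P_{x_n}(w)-Q_n(\hat w)\|_1+\|Q_n(\hat w)-P_{x_n}(\hat w)\|_1\le2\delta. \tag{6}
$$

*Step 3 (one input determines the weights).* Let $a\ne0$. Among the indices with $a_k\ne0$, take the one for which $(\sigma_k,\mu_k(x))$ is lexicographically largest. It is unique by (A2). As $y\to+\infty$, the ratio of $P_x(a)$ to $\theta_k(x)$ tends to $a_k\neq0$, so $\|P_x(a)\|_1>0$.

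By (A3) and the one-component case of (1), each $x\mapsto\theta_k(x)$ is continuous into $L^1$. Hence $\|P_x(a)\|_1$ is continuous in $(x,a)$, and compactness gives

$$
c:=\min_{x\in\mathcal X,\ \|a\|_1=1}\|P_x(a)\|_1>0 .
$$

This constant does not depend on the design, the data, or the order of the components. Now (6) yields $\|\hat w-w\|_1\le2\delta/c$. Finally, (1) gives, for every $x$,

$$
\|\hat q(\cdot\mid x)-p^*(\cdot\mid x)\|_1\le\|\hat q(\cdot\mid x)-P_x(\hat w)\|_1+\|\hat w-w\|_1\le\delta+\frac{2\delta}{c}.
$$

These are the two bounds in (4). ∎

### B.4 Proof of Theorem 3.5

For $N\ge2$, delete a longest edge of the MST. This splits the inputs into nonempty groups $A$ and $B$. Every point of $A$ is at distance at least $\rho$ from every point of $B$, since a shorter link would give a shorter spanning tree. The closed $h_N$-neighborhoods of $A$ and $B$ in $\mathcal X$ are nonempty and cover the connected set $\mathcal X$, so they intersect. Thus $\rho\le2h_N\to0$.

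Take $\epsilon=\epsilon_N$. By (C3) and (C4), both $2L\rho+4\epsilon_N$ and $\eta$ tend to zero in probability. So (4) holds with probability tending to one, and its right-hand sides tend to zero in probability. ∎
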